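\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{thm}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{Weighted Randomized Kaczmarz \\converges along arbitrary flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weighted randomized Kaczmarz method solves $Ax=b$ by projecting onto the $i$-th equation with probability proportional to $|\langle a_i,x_k\rangle-b_i|^p$. Steinerberger observed that its error $x_k-x$ tends to line up with the smallest singular vector, and suggested the minimizer of a functional $J_p$ as another candidate for the limiting direction. We ask which motions this direction can perform. For every $0<p<\infty$, it can follow any Lipschitz flow on $\Sp^{d-1}$ that commutes with the antipodal map, to any accuracy, on a matrix with $7d+2$ columns. It can rotate forever or trace out the Lorenz attractor. The smallest singular vectors and the minimizer of $J_p$ can be prescribed independently of the flow, and one matrix can carry unrelated flows for finitely many values of $p$.
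\end{abstract}

\maketitle

\section{Introduction}
Consider a consistent system $Ax=b$, where $A\in\R^{m\times n}$ has rank $n$ and rows $a_1,\dots,a_m$ of length one. A step of the Kaczmarz method \cite{kac} selects an equation and projects the current approximation $x_k$ onto its solution set. The error $e_k=x_k-x$ then changes according to
$$ e_{k+1}=e_k-\langle a_i,e_k\rangle a_i.$$
Strohmer \& Vershynin \cite{strohmer} proved exponential convergence in mean square when $i$ is chosen uniformly at random. In that case we also know from which side $x_k$ approaches $x$ on average. Steinerberger \cite{small} showed that a right singular vector $v_j$ with singular value $\sigma_j$ satisfies
$$ \mathbb{E}\langle e_k,v_j\rangle=\left(1-\frac{\sigma_j^2}{m}\right)^k\langle e_0,v_j\rangle,$$
so the mean error generically lines up with the smallest singular vector $v_n$.

The weighted method of \cite{weighted} favors the equations that are violated most. It fixes $0<p<\infty$ and uses
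$$ \mathbb{P}(\mbox{row } i \mid e_k)=\frac{|\langle a_i,e_k\rangle|^p}{\|Ae_k\|_{\ell^p}^p}.$$
In expectation, a step removes the fraction $J_p(e_k)$ of the squared error, where
$$ J_p(e)=\frac{\|Ae\|_{\ell^{p+2}}^{p+2}}{\|Ae\|_{\ell^p}^p\|e\|^2}.$$
Experiments on Gaussian matrices in \cite[\S 3.4]{weighted} show an even stronger alignment with $v_n$ than under uniform sampling. That section also raises the possibility that the minimizer of $J_p$ takes over the role of $v_n$. Both descriptions presuppose that the direction of the error settles somewhere. Does it have to? More generally, \emph{which motions can this direction perform?}

\section{Results}
\subsection{The Setting.} We write $\widehat{e}=e/\|e\|$. There is a good reason to expect $\widehat e_k$ to behave simply. The mean step
$$ \mathbb{E}(e_{k+1}-e_k\mid e_k=e)=-\frac{\nabla \|Ae\|_{\ell^{p+2}}^{p+2}}{(p+2)\|Ae\|_{\ell^p}^p}$$
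is a gradient step. Along the associated differential equation, $\|A\widehat e\|_{\ell^{p+2}}$ strictly decreases unless $\widehat e$ is at rest, which excludes periodic motion. We will see that the algorithm obeys no such restriction.

It does have one symmetry: it commutes with $e\mapsto -e$. We therefore consider \emph{odd} tangent vector fields, $V(-\theta)=-V(\theta)$, on the sphere $\Sp^{d-1}\subset\R^d$. Throughout, $\R^d$ is identified with the span of the first $d$ coordinates of $\R^n$.

\subsection{The Result.} Fix $d\geq2$ and exponents $0<p_1<\dots<p_N<\infty$. We prescribe, independently of each other,
\begin{itemize}
\item odd Lipschitz tangent fields $V_1,\dots,V_N$ on $\Sp^{d-1}$, with flows $\Psi_1^t,\dots,\Psi_N^t$,
\item numbers $s_1,\dots,s_d>0$ and points $\theta_1^*,\dots,\theta_N^*\in\Sp^{d-1}$.
\end{itemize}

\begin{thm} Let $n=(4N+3)d+2$, $T>0$ and $0<\delta<1$. There are a matrix $A\in\R^{m\times n}$ of rank $n$ with unit rows and numbers $\kappa>0$, $0<h<\delta$ such that the following holds for each $1\leq l\leq N$ and the weighted method with exponent $p_l$.
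\begin{enumerate}
\item Every unit minimizer of $J_{p_l}$ is within $\delta$ of $\pm\theta_l^*$, and
$$ \left\|\kappa (A^TA)^{-1}-\operatorname{diag}(s_1^{-2},\dots,s_d^{-2},0,\dots,0)\right\|\leq\delta.$$
\item If $0\neq e_0\in\R^d$, then with probability at least $1-\delta$,
$$ \|\widehat e_k-\Psi_l^{kh}(\widehat e_0)\|\leq\delta\qquad\mbox{for all } 0\leq k\leq T/h.$$
\item For Lebesgue almost every $e_0\in\R^n$, almost surely, the error never vanishes and the set of $k$ for which
$$ \min_{\theta\in\Sp^{d-1}}~\max_{0\leq j\leq T/h}\|\widehat e_{k+j}-\Psi_l^{jh}(\theta)\|\leq\delta$$
has lower density at least $1-\delta$.
\end{enumerate}
\end{thm}

The first part prescribes the $d$ smallest singular vectors, the ratios of their singular values, and the minimizers of $J_{p_l}$. The second part shows that these data place no constraint on the motion within $\Sp^{d-1}$. The third part shows that the effect is not a transient. The number of unknowns depends neither on the fields nor on the accuracy; only the number of equations does.

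\subsection{The limit $k\to\infty$.} Already for $d=2$, we can prescribe the long-run statistics of a single run, even when the two candidate directions agree and there is a large spectral gap.

\begin{corollary} Let $0<p<\infty$, let $\delta>0$ and let $\varrho$ be a smooth, positive, even probability density on $\Sp^1$. There is a matrix of full rank with unit rows and $n=16$ columns such that $\sigma_n\leq\delta\sigma_{n-1}$, such that $v_n$ and all unit minimizers of $J_p$ are within $\delta$ of $\pm(1,0,\dots,0)$, and such that for almost every $e_0$, almost surely,
$$ \limsup_{L\to\infty}\left|\frac1L\sum_{k<L}\psi(\widehat e_k)-\int_{\Sp^1}\psi\varrho\right|\leq\delta\qquad\mbox{for all $1$-Lipschitz } \psi.$$
\end{corollary}

\subsection{Related Results.} Besides \cite{small,weighted}, the closest work is that of Jiao, Jin \& Lu \cite{jiao}, who compare the decay of the error along large and small singular vectors for a fixed sampling distribution. Residual-dependent rules have been analyzed by Nutini et al.\ \cite{nutini}, Gower, Molitor, Moorman \& Needell \cite{gower} and Haddock \& Ma \cite{haddock}. Recently, Coleman \cite{coleman} studied the same power weights for randomized Jacobi, and Chen et al.\ \cite{chen} studied weighted selection for corrupted systems. These papers concern the size of the error. We know of no earlier result on the motions available to its direction.

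Theorems stating that a restricted model contains arbitrary dynamics go back at least to Smale's work on competing species \cite{smale}. Andrade, Frongillo \& Piliouras \cite{andrade} proved one for learning in matrix games. That noise can make a stochastic gradient method cycle was argued by Chaudhari \& Soatto \cite{chaudhari} and observed in a nonconvex example by Damian, Ma \& Lee \cite{damian}. Our proof borrows two standard ideas: averaging with a perturbed test function (see Kushner \& Yin \cite{kushner}), and the principle that the ridge functions generated by one non-polynomial function have dense span (Hornik \cite{hornik}; Leshno, Lin, Pinkus \& Schocken \cite{leshno}). We prove the versions that we need.

\section{Examples}
\subsection{Avoiding both candidates.} Let $\varrho$ be concentrated near $(0,\pm1)$. The Corollary yields a matrix with $\sigma_n\leq\sigma_{n-1}/100$ on which, in the long run, at least $99\%$ of the errors make an angle between $89^\circ$ and $91^\circ$ with $v_n$ and with every minimizer of $J_p$. Thus neither description in \cite[\S 3.4]{weighted} holds for general matrices.

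\subsection{Opposite spirals.} Take $d=N=2$, $p_1=2$, $p_2=2.001$ and $V_1=-V_2=\theta^\perp$, where $\theta^\perp$ is $\theta$ rotated by a right angle. We obtain one system in $24$ unknowns on which the iterates spiral into the solution counterclockwise for the first exponent and clockwise for the second.

\subsection{The Lorenz attractor.} Cut off the Lorenz field outside a large ball in $\R^3$, move it to a hemisphere of $\Sp^3$ by $y\mapsto(y,1)/\|(y,1)\|$ and extend it to an odd field. We obtain a system in $30$ unknowns for which the first three coordinates of $e_k$, divided by the fourth, follow the Lorenz equations with high probability, for any time span and accuracy fixed in advance.

\subsection{How typical is this?} Our matrices are tall and badly conditioned, they have repeated rows, and the proof gives no useful bound on $m$. The motion takes place near the span of the $d$ smallest singular vectors, and the norm of the error may decay much faster than its direction turns. Nothing here contradicts the experiments on Gaussian matrices in \cite{weighted}. We do not know whether the Theorem has an analogue for the maximal correction method $p=\infty$.

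\section{Proofs}
We split the error into a slow part in $\R^d$ and a small, rapidly fluctuating remainder. The slow part feels an average over these fluctuations. In \S4.1--\S4.3 we show that the tangential component of this average is arbitrary, and in \S4.4--\S4.6 we return to the algorithm.

For an exponent $p>0$, let $q=p+2$ and $\phi(s)=|s|^ps$. Fields are functions of $\theta\in\Sp^{d-1}$, their limits are uniform, and $\Pi=I-\theta\theta^T$. For $\beta\in\R^d$ we put
$$ \Gamma_\beta(\theta)=\phi(\langle\beta,\theta\rangle)\beta,$$
so that $q\Pi\Gamma_\beta$ is the spherical gradient of $|\langle\beta,\theta\rangle|^q$.

\subsection{Cells.} A \emph{cell} is given by a vector $c\in\R^d$, a number $\mu>0$ and a finitely supported function $\nu\geq0$ on $\R^d$. It consists of the following rows $(\alpha_i,\xi_i)\in\R^d\times\Sp^1$ with weights $\mu_i$:
\begin{itemize}
\item four \emph{reset rows} $(\pm c,(1,0))$ and $(\pm c,(0,1))$, each of weight $\mu$,
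\item for each $\beta$, a \emph{mixing row} $(\sqrt2\beta,(1,1)/\sqrt2)$ of weight $\nu(\beta)$.
\end{itemize}
Let $B\geq1$ bound all $\|\alpha_i\|$, and abbreviate $u=\langle c,\theta\rangle$, $v=\langle\beta,\theta\rangle$. For $w\in\R^2$ we set $r_i=\langle\alpha_i,\theta\rangle+\langle\xi_i,w\rangle$ and
$$ g=\sum_i\mu_i|r_i|^p,\qquad f=\sum_i\mu_i|r_i|^q,\qquad \Phi=\sum_i\mu_i\phi(r_i)\alpha_i.$$
With $\theta$ frozen, let $w$ jump to $w-r_i\xi_i$ at rate $\mu_i|r_i|^p$. The generator is
$$ \mathcal L X(w)=\sum_i\mu_i|r_i|^p\left(X(w-r_i\xi_i)-X(w)\right).$$
An \emph{equilibrium} is a compactly supported probability measure $\pi$ with $\int\mathcal LX\,d\pi=0$ for all continuous $X$.

Let $\|w\|_*=\max(|w_1|,|w_2|,|w_1-w_2|/\sqrt2)$ be the largest distance from $w$ to the three lines $\R\xi_i$. If $w'-w$ is parallel to $\xi_i$, then
\begin{equation}\label{hex}
\|w'\|_*\leq\max\left(\|w\|_*,\,4|\langle\xi_i,w'\rangle|\right).
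\end{equation}
Indeed, the distance to $\R\xi_i$ is unchanged, and the other two distances are at most $\|w\|_*/\sqrt2+|\langle\xi_i,w'\rangle|$. In particular, the jumps preserve each hexagon $\{\|w\|_*\leq R\}$ with $R\geq4B$.

\begin{lemma}\label{unique} For each $\theta$, a cell has exactly one equilibrium $\pi_\theta$. It is supported in $\{\|w\|_*\leq4B\}$ and is jointly weakly continuous in $\theta$ and the weights $\mu>0$, $\nu(\beta)\geq0$.
\end{lemma}
\begin{proof} Suppose first that $u=0$ and that $v=0$ whenever $\nu(\beta)>0$. Then $\mathcal L\|w\|^2=-f<0$ for $w\neq0$, and the only equilibrium is the point mass at $0$.

Otherwise $g>0$ everywhere, and $\pi$ is an equilibrium exactly when $g\pi$ is invariant for the jump chain $I+\mathcal L/g$. This chain has continuous transition probabilities and preserves $\{\|w\|_*\leq4B\}$, so it has an invariant probability measure there. From any $w$ there is a sequence of jumps with nonzero residuals whose last two steps set $w_1=u$ and $w_2=u$. If $u\neq0$, first use resets to reach $(-u,-u)$. If $u=0$, first use resets to reach $0$ and then a mixing row with $v\neq0$ to reach $(-v,-v)$. The same sequence takes all points near $w$ to $(u,u)$, with probability bounded below. By compactness, on each invariant hexagon the chain hits $(u,u)$ within a bounded time with probability bounded below. This gives uniqueness.

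Finally, a weak limit of equilibria is an equilibrium for the limiting parameters, so uniqueness implies continuity.
\end{proof}

We define the \emph{force}, the \emph{activity} and the \emph{energy} of the cell by
$$ F(\theta)=\int\Phi\,d\pi_\theta,\qquad G(\theta)=\int g\,d\pi_\theta,\qquad E(\theta)=\min_w f(\theta,w).$$
They are continuous, $F$ is odd, and $G$ and $E$ are even. If $\nu=0$, then $\pi_\theta$ is uniform on the points $(\pm u,\pm u)$, and
\begin{equation}\label{plain}
F=2^q\mu\Gamma_c,\qquad G=2^{p+1}\mu|u|^p.
\end{equation}
In a collection of cells, each cell has its own two $w$-coordinates, $\|w\|_*$ is the maximum over the cells, and $g,f,\Phi,\mathcal L,F,G,E$ are the sums over the cells.

\subsection{The force of a rare row.} Define $\chi_0=0$ and, for $u\neq0$,
$$ \chi_u(s)=\frac{\phi(s+u)-\phi(s-u)-\phi(2u)}{|s+u|^p+|s-u|^p}=u\,\chi_1(s/u).$$
The function $\chi_1$ is continuous and even, vanishes at $\pm1$, and tends to $p+1$ at infinity. In particular it is bounded, and $\chi_u(s)$ is jointly continuous. Let
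$$ H(u,v)=|v|^p\left(\chi_u(v+u)+\chi_u(v-u)\right).$$

\begin{lemma}\label{rare} Fix $c$ and $\nu$. As $\mu\to\infty$, we have $F-2^q\mu\Gamma_c\to\sum_\beta\nu(\beta)Y_{c,\beta}$, where
$$ Y_{c,\beta}=2^{p/2-1}\left(\Gamma_{\beta+c}+\Gamma_{\beta-c}+2\Gamma_\beta-2^{p+1}\Gamma_c+H(u,v)\,c\right).$$
In particular, $Y_{0,\beta}=2^{q/2}\Gamma_\beta$.
\end{lemma}
\begin{proof} Let $X(w)=(\chi_u(w_1)+\chi_u(w_2))c$. The two reset rows of the coordinate $w_j$ contribute to $\Phi+\mathcal LX$ the amount
$$ \mu\left[\phi(w_j+u)-\phi(w_j-u)-(|w_j+u|^p+|w_j-u|^p)\chi_u(w_j)\right]c=\mu\phi(2u)c.$$
Since $\int\mathcal LX\,d\pi_\theta=0$, we get
$$ F=2^q\mu\Gamma_c+\sum_\beta\nu(\beta)\int|r|^p\left(\sqrt2\,r\beta+X(w-r\xi)-X(w)\right)d\pi_\theta,$$
where $\xi=(1,1)/\sqrt2$ and $r=\sqrt2\,(v+(w_1+w_2)/2)$. Dividing all weights by $\mu$ does not change $\pi_\theta$. By Lemma \ref{unique}, each integral therefore converges, uniformly in $\theta$, to the average over the points $(\pm u,\pm u)$, at which $X=0$.

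At $w=\pm(u,u)$ we have $r=\sqrt2(v\pm u)$ and $w-r\xi=(-v,-v)$. At $w=\pm(u,-u)$ we have $r=\sqrt2v$ and $w-r\xi=(\pm u-v,\mp u-v)$. The average is thus $2^{p/2-1}$ times
$$ \left(\phi(v+u)+\phi(v-u)+2\phi(v)\right)\beta+(|v+u|^p+|v-u|^p)\chi_u(v)c+H(u,v)c.$$
Inserting the definition of $\chi_u(v)$ gives $Y_{c,\beta}$.
\end{proof}

All terms of $Y_{c,\beta}$ are gradients except for $H(u,v)c$. This term is the source of the whole phenomenon. It vanishes identically for $p=0$, while for $p=2$ we have $H=6uv^4(v^2-2u^2)/(v^4+4u^4)$.

\subsection{Every field is a force.} Weights cannot be negative, so we have to work with cones.

\begin{lemma}\label{dense} The closed convex cone $\mathcal G$ generated by the fields $\Pi\Gamma_\beta$ is a linear space. For a fixed unit vector $c$, the closed convex cone $\mathcal C$ generated by the fields $\Pi Y_{c,\beta}$ contains $\gamma\,\Pi c$ for every odd continuous function $\gamma$ that vanishes near $\{u=0\}$.
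\end{lemma}
\begin{proof} We use the following observation twice. Suppose that $Z_\beta$ depends continuously on $\beta\in\Sp^{d-1}$ and that a closed convex cone contains all $Z_\beta$ as well as $-\int Z_\beta\,d\beta$. Then it contains all $-Z_\beta$. To see this, write $-\int_OZ=-\int Z+\int_{O^c}Z$ for a small cap $O$, divide by its measure and shrink it.

\emph{Step 1.} By symmetry, $\int\Pi\Gamma_\beta\,d\beta=0$, so $\mathcal G$ is a linear space. It contains $u\Pi c$. Indeed, if $\beta$ is a centered Gaussian vector with covariance $\Sigma=I+tcc^T$, then
$$ \mathbb E\,\Pi\Gamma_\beta=C_p\langle\Sigma\theta,\theta\rangle^{p/2}\,\Pi\Sigma\theta=C_p\,t\,(1+tu^2)^{p/2}u\Pi c$$
with $C_p>0$, and we may divide by $t$ and let $t\downarrow0$.

\emph{Step 2.} As $R\to\infty$, we have $R^{-q}Y_{c,R\beta}\to2^{q/2}\Gamma_\beta$. Hence $\mathcal G\subset\mathcal C$, and the formula for $Y_{c,\beta}$ shows that $H(u,v)\Pi c\in\mathcal C$ for all $\beta$. Since $\chi_1$ is bounded and tends to $p+1$,
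$$ R^{-p}H(u,Rv)\to2(p+1)u|v|^p$$
uniformly on the sphere. Thus $u|v|^p\Pi c\in\mathcal C$. The average of these fields over unit $\beta$ is a multiple of $u\Pi c\in\mathcal G$, so the observation gives $-u|v|^p\Pi c\in\mathcal C$ as well.

\emph{Step 3.} Let $\mathcal H$ be the set of continuous functions $\psi(s)=O(1+|s|^p)$ on $\R$ such that
$$ \phi(u)\psi(v/u)\,\Pi c\in\mathcal C\qquad\mbox{for all }\beta,$$
where the field is extended continuously by $0$ to $\{u=0\}$. This is a convex cone. It is closed under bounded, locally uniform limits, and under substitutions $s\mapsto as+a'$ (replace $\beta$ by $a\beta+a'c$). By Step 2 it contains $H(1,s)$ and $\pm|s|^p$, hence also $\pm1$.

We claim that $\mathcal H$ contains a nonzero integrable function $\psi_0$ that tends to $0$ at infinity. If $p$ is not an even integer, take a forward difference of $|s|^p$ of order $k>p+1$. It is $O(|s|^{p-k})$ at infinity, and it is nonzero because it is not smooth at $0$. If $p$ is an even integer, then $H(1,s)$ is an even rational function without real poles. It grows like $2(p+1)s^p$ and is $o(s^p)$ at $0$, so it is not a polynomial. Its polynomial part has degree $p$ and is thus a linear combination of translates of $s^p$. Subtracting it leaves a nonzero $\psi_0=O(s^{-2})$ in $\mathcal H$.

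\emph{Step 4.} Pick $\omega\neq0$ at which the Fourier transform of $\psi_0$ does not vanish. Then
$$ \int_\R\psi_0(s-t)(1+\cos\omega t)\,dt=C_1+C_2\cos(\omega s+C_3),\qquad C_2>0,$$
belongs to $\mathcal H$, as one sees by truncating the integral and using Riemann sums. Hence $\pm\cos$ and $\pm\sin$ belong to $\mathcal H$.

The map $\theta\mapsto y=\theta/u-c$ identifies $\{u\neq0\}/\pm$ with $c^\perp$, and $v/u=\langle\beta,y\rangle$ for $\beta\perp c$. Therefore $\phi(u)\psi(y)\Pi c\in\mathcal C$ for every real trigonometric polynomial $\psi$ on $c^\perp$. Every compactly supported continuous $\psi$ is a bounded, locally uniform limit of these (periodize it with a large period), so the same holds for such $\psi$. Each $\gamma$ in the statement has the form $\phi(u)\psi(y)$.
\end{proof}

\begin{lemma}\label{layer} Let $Z$ be an odd continuous tangent field, let $\theta^*\in\Sp^{d-1}$, $0<\eta<1$ and $M>0$. There is a collection of $2d$ cells with $\|\Pi F-Z\|<\eta$ everywhere and
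$$ E(\theta)>E(\theta^*)+M\qquad\mbox{whenever }\operatorname{dist}(\theta,\{\pm\theta^*\})\geq\eta.$$
\end{lemma}
\begin{proof} Choose unit vectors $c_1=\theta^*,c_2,\dots,c_{2d-1}$, any $d$ of which are linearly independent, and let $u_j=\langle c_j,\theta\rangle$. At each $\theta$, at least $d$ of the $u_j$ are nonzero. Expanding $Z$ locally in the corresponding basis and using an even partition of unity, we can write $Z=\sum_j\gamma_j\Pi c_j$ with $\gamma_j$ odd, continuous and zero near $\{u_j=0\}$. By Lemmas \ref{rare} and \ref{dense}, there are $\nu_j$ such that, for all sufficiently large reset weights $\mu^{(j)}$, the total force $F'$ of the cells $(c_j,\mu^{(j)},\nu_j)$ satisfies
$$ \Big\|\Pi F'-Z-2^q\sum_j\mu^{(j)}\Pi\Gamma_{c_j}\Big\|<\eta/3.$$
Fix all these weights except $\mu^{(1)}$. Since $\mathcal G$ is a linear space, for any $\mu^{(1)}$ there is $\nu_0\geq0$ with
\begin{equation}\label{cancel}
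\Big\|2^{q/2}\sum_\beta\nu_0(\beta)\Pi\Gamma_\beta+2^q\sum_j\mu^{(j)}\Pi\Gamma_{c_j}\Big\|<\eta/3.
\end{equation}
The last cell is $(0,\mu^{(0)},\nu_0)$. For large $\mu^{(0)}$, Lemma \ref{rare} gives $\|\Pi F-Z\|<\eta$.

It remains to choose $\mu^{(1)}$. Convexity and the trial point $w=0$ show that the energy of any cell satisfies
$$ 4\mu|u|^q\leq E\leq4\mu|u|^q+2^{q/2}\sum_\beta\nu(\beta)|v|^q.$$
For the last cell, the minimizing $w$ tends to $0$ as $\mu^{(0)}\to\infty$, so we may assume that its energy is within $1$ of $2^{q/2}\sum\nu_0(\beta)|v|^q$. Integrating \eqref{cancel} along great circles shows that this function differs from a constant minus $2^q\sum\mu^{(j)}|u_j|^q$ by at most $2q$. The total energy is therefore
$$ E(\theta)=\mbox{const}-(2^q-4)\mu^{(1)}|\langle\theta^*,\theta\rangle|^q+O(1),$$
with $O(1)$ bounded independently of $\mu^{(1)}$. Since $2^q>4$, a large $\mu^{(1)}$ suffices.
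\end{proof}

\subsection{Proof of the First Part of the Theorem.}
\begin{proof} Let $\Lambda$ be a common Lipschitz constant of the $V_l$, and put
$$ T'=8T/\delta,\qquad \delta'=\frac{\delta}{6T'e^{\Lambda T'}}.$$
For a collection of cells, let $S$ be the matrix of the quadratic form $\theta\mapsto\min_w\sum_i\mu_ir_i^2$. We construct a collection such that
\begin{enumerate}
\item[(a)] $\|S^{-1}-\operatorname{diag}(s_j^{-2})\|<\delta$,
\item[(b$_l$)] for the exponent $p_l$, we have $\|\Pi F/G+V_l\|<\delta'$ everywhere,
\item[(c$_l$)] for the exponent $p_l$, every minimizer of $E$ has distance less than $\delta$ from $\{\pm\theta_l^*\}$.
\end{enumerate}
These conditions are stable under uniformly small changes of $S,F,G,E$.

Start with $d$ cells, where the $j$-th has $c$ equal to the $j$-th coordinate vector, $\mu=s_j^2/4$ and $\nu=0$. Then $S=\operatorname{diag}(s_j^2)$. These cells also ensure that $g>0$ and, by \eqref{plain}, that $G>0$ for every exponent.

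Suppose that (a) and the conditions with index less than $l$ hold, and let $F,G,E$ refer to the current collection and the exponent $p_l$. Apply Lemma \ref{layer} with $Z=-GV_l-\Pi F$, $\theta^*=\theta_l^*$, $M>\max E$ and $\eta<\min(\delta,\delta'\min G)$. Before adding the new cells, we stretch them:
$$ \alpha_i\mapsto\Delta\alpha_i,\qquad\mu_i\mapsto\Delta^{-p_l-2}\mu_i.$$
This dilates their equilibria by $\Delta$. For any exponent $p$, it multiplies their force and energy by $\Delta^{p-p_l}$ and their activity by $\Delta^{p-p_l-2}$. It multiplies their contribution to $S$ by $\Delta^{-p_l}$. As $\Delta\to\infty$, their force and energy at the exponent $p_l$ are unchanged, while their activity at $p_l$, their contribution to $S$ and all their contributions at smaller exponents tend to zero. For large $\Delta$ we thus gain (b$_l$) and (c$_l$) and keep the earlier conditions.

After $N$ steps, perturb the weights to be rational, using Lemma \ref{unique}. Finally, add a cell with $c=0$, $\nu=0$ and an integer weight $W$, which changes none of $S,F,G,E$. There are now $(2N+1)d+1$ cells, so $w\in\R^{n-d}$. Let $K$ be a common denominator of the weights. The matrix $A$ consists of the unit rows
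$$ \rho_i^{-1/2}(\eps\alpha_i,\xi_i),\qquad \rho_i=1+\eps^2\|\alpha_i\|^2,$$
each repeated $K\mu_i$ times, where $\xi_i$ occupies the coordinates of its cell. We set $h=\eps^2$ and $\kappa=K\eps^2$. We first choose $W$ large and then $\eps$ small.

Write vectors in $\R^n$ as $e=(z,\eps w)$ and put $r_i=\langle\alpha_i,z\rangle+\langle\xi_i,w\rangle$. The entries of $Ae$ are $\eps\rho_i^{-1/2}r_i$. If all $r_i$ vanish, the reset rows give $w=0$ and the first $d$ cells give $z=0$. Hence $A$ has rank $n$ and the matrix $Q$ of the form $\sum\mu_ir_i^2$ is positive definite. With $D_\eps=\operatorname{diag}(\eps I_d,I_{n-d})$, we have $A^TA=KD_\eps(Q+O(\eps^2))D_\eps$. The upper left block of $Q^{-1}$ is $S^{-1}$, so $\kappa(A^TA)^{-1}\to S^{-1}\oplus0$. By (a), this proves the matrix inequality.

Now let $p=p_l$. For unit vectors $e$, we have $J_p(e)=\eps^2(1+O(\eps^2))f/g$. By homogeneity, $f/g$ is at least a positive multiple of $\|z\|^2+\|w\|^2$. As $\eps\to0$, unit minimizers of $J_p$ therefore have bounded $w$, and they accumulate only at points $(\theta,0)$ such that some $(\theta,w)$ minimizes $f/g$ on $\Sp^{d-1}\times\R^{n-d}$. Write the variable of the last cell as $W^{-1/q}y$, and let $f',g'$ be the sums over the other cells. Then
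$$ W^{2/q}\,\frac fg=\frac{f'+2\|y\|_{\ell^q}^q}{W^{-2/q}g'+2\|y\|_{\ell^p}^p}.$$
These functions are continuous, coercive and increasing in $W$. As $W\to\infty$, their minimizers stay bounded and accumulate only at minimizers of the limit $(f'+2\|y\|_{\ell^q}^q)/(2\|y\|_{\ell^p}^p)$. At such a point $f'$ is minimal, so $\theta$ minimizes $E$. The claim follows from (c$_l$).
\end{proof}

\subsection{Proof of the Second Part of the Theorem.}
\begin{proof} Fix $l$ and drop it from the notation. Constants may depend on the cells and on $T'$, but not on $\eps$ or the starting point. In the coordinates $e=(z,\eps w)$, the algorithm picks $i$ with probability proportional to $\mu_i\rho_i^{-p/2}|r_i|^p$ and moves to
\begin{equation}\label{step}
z'=z-\eps^2r_i\alpha_i/\rho_i,\qquad w'=w-r_i\xi_i/\rho_i.
\end{equation}
Afterwards $|\langle\xi_i,w'\rangle|=|\langle\alpha_i,z'\rangle|\leq B\|z'\|$. Let $\mathcal K=\{\|w\|_*\leq6B\|z\|\}$, a cone that contains $\R^d$. We prove that for small $\eps$ and every nonzero $e_0\in\mathcal K$,
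\begin{equation}\label{track}
\mathbb P\left(\|\widehat e_k-\Psi^{kh}(\widehat z_0)\|\leq\delta\mbox{ for all }k\leq T'/h\right)\geq1-\delta/8.
\end{equation}

\emph{Step 1: there is $\zeta>0$ such that from any nonzero point, the error reaches $\mathcal K$ within $n$ steps with probability at least $\zeta$.} Suppose that $\|w\|_{\ell^\infty}>4B\|z\|$, and let $w_j$ be a coordinate of largest modulus. Its two reset rows have $|r_i|\geq\frac34|w_j|$, while all rows have $|r_i|\leq2|w_j|$. Each of the two is therefore chosen with probability bounded below. The two possible values of $z'$ have the midpoint $(I-\eps^2cc^T/\rho_i)z$, whose norm is at least $\|z\|/(1+\eps^2B^2)$. Choose a row for which $\|z'\|$ is at least this large; then $|w_j'|\leq B\|z'\|$.

Repeat this as long as $\|w\|_{\ell^\infty}>4B\|z\|$. If $(1+\eps^2B^2)^n\leq2$, a treated coordinate satisfies $|w_j|\leq2B\|z\|$ for the next $n$ steps and is not treated again. After fewer than $n$ steps we thus have $\|w\|_*\leq\sqrt2\|w\|_{\ell^\infty}\leq6B\|z\|$.

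\emph{Step 2: confinement.} Write $e_k=\|z_k\|(\theta_k,\eps\tilde w_k)$ and let $\tau$ be the first $k$ with $\|\tilde w_k\|_*>12B$. For $k<\tau$, \eqref{step} gives $\|z_{k+1}-z_k\|\leq C\eps^2\|z_k\|$, and \eqref{hex} gives
$$ \|\tilde w_{k+1}\|_*\leq\max\left((1+C'\eps^2)\|\tilde w_k\|_*,\,4B\right).$$
At least $\log2/(C'\eps^2)$ steps must therefore pass between the last visit to $\mathcal K$ and the time $\tau$. By Step 1, an excursion of this length from a given time has probability exponentially small in $\eps^{-2}$. A union bound shows that $\mathbb P(\tau\leq T'/h)\to0$.

\emph{Step 3: averaging.} Up to time $\tau$, the state $(\theta_k,\tilde w_k)$ lies in the compact set $\Omega=\Sp^{d-1}\times\{\|w\|_*\leq13B\}$. The frozen chain $P=I+\mathcal L/g$ keeps $\theta$ fixed, preserves $\Omega$, and maps continuous functions to continuous functions. Let
$$ D(\theta,w)=-\Pi\Phi/g-V(\theta).$$
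Suppose that $\lambda$ is a $P$-invariant probability measure on $\Omega$ that lives on a single $\theta$. The normalization of $\lambda/g$ annihilates the range of $\mathcal L$, so its marginals are the equilibria of the cells. Hence $\int D\,d\lambda=-\Pi F/G-V$, which has norm less than $\delta'$ by (b$_l$).

It follows that for some $L$, the function $\overline D=L^{-1}\sum_{j<L}P^jD$ has norm less than $\delta'$ on all of $\Omega$. Otherwise, choose a violating point for each $L$ and average the first $L$ distributions of the frozen chain started there. A weak limit point of these averages would be a measure $\lambda$ as above with $\|\int D\,d\lambda\|\geq\delta'$. The continuous function
$$ U=\frac1L\sum_{j<L}\sum_{i<j}P^iD\qquad\mbox{satisfies}\qquad D+PU-U=\overline D.$$

For $k<\tau$, evaluate the $r_i$ at $(\theta_k,\tilde w_k)$. The algorithm picks $i$ with probability $\mu_i|r_i|^p/g+O(\eps^2)$, and then
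$$ \theta_{k+1}=\theta_k-\eps^2r_i\Pi\alpha_i+O(\eps^4),\qquad\tilde w_{k+1}=\tilde w_k-r_i\xi_i+O(\eps^2).$$
Since $U$ is uniformly continuous, the process $\theta_k+hU(\theta_k,\tilde w_k)$ has increments of size $O(h)$ with conditional mean
$$ h\left(V(\theta_k)+\overline D(\theta_k,\tilde w_k)+o(1)\right).$$
Its martingale part, stopped at $\tau$, has variance $O(h)$ at time $\lfloor T'/h\rfloor$. By Doob's inequality and Step 2, with probability tending to $1$ we have $\tau>T'/h$ and
$$ \Big\|\theta_k-\theta_0-h\sum_{j<k}V(\theta_j)\Big\|\leq2\delta'T'\qquad\mbox{for all }k\leq T'/h.$$
The sequence $\Psi^{kh}(\theta_0)$ satisfies the same inequality with right-hand side $O(h)$. Gronwall's inequality gives $\|\theta_k-\Psi^{kh}(\theta_0)\|\leq3\delta'T'e^{\Lambda T'}=\delta/2$. Since $\|\widehat e_k-\theta_k\|=O(\eps)$, this proves \eqref{track}.
\end{proof}

\subsection{Proof of the Third Part of the Theorem.}
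\begin{proof} Every finite product of the projections $I-a_ia_i^T$ is a rational function of $\eps$. It is nonzero at $\eps=0$, where it fixes $\R^d$. By avoiding countably many values of $\eps$, we can ensure that none of these products is zero. The error then never vanishes unless $e_0$ lies in a countable union of proper subspaces.

Choose $k_0$, independently of $\eps$, with $(1-\zeta)^{\lfloor k_0/n\rfloor}\leq\delta/8$. Cut time into blocks of length $\lfloor T'/h\rfloor$. Call a block good if the error enters $\mathcal K$ within its first $k_0$ steps and its direction then stays within $\delta$ of one orbit, as in \eqref{track}, until the block ends. By Step 1 and \eqref{track}, each block is good with conditional probability at least $1-\delta/4$ given the past. The strong law for bounded martingale differences shows that, almost surely, the good blocks have lower density at least $1-\delta/4$.

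In a good block, every index except possibly the first $k_0$ and the last $\lceil T/h\rceil$ has the required property. For small $\eps$, these exceptions form at most a fraction $\delta/4$ of the block. The lower density in question is thus at least $(1-\delta/4)^2\geq1-\delta$.
\end{proof}

\subsection{Proof of the Corollary.}
\begin{proof} We may assume $\delta<1$. Apply the Theorem with $d=2$, $N=1$, $T=1$,
$$ V(\theta)=\theta^\perp/\varrho(\theta),\qquad (s_1,s_2)=(\delta/2,1),\qquad\theta_1^*=(1,0)$$
and a sufficiently small accuracy $\delta_1$. The first part gives the claims about $\sigma_n$, $v_n$ and $J_p$. Every orbit of $V$ has period $1$ and occupation density $\varrho$. For each index $k$ as in the third part, the average of $\psi(\widehat e_{k+j})$ over $0\leq j\leq1/h$ is therefore within $\delta_1+O(h)$ of $\int\psi\varrho$, where the implied constant depends only on $\varrho$. For all other $k$ it is within $2$. Averaging over $k<L$ and letting $L\to\infty$ bounds the limit superior by $3\delta_1+O(h)$, and $h<\delta_1$.
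\end{proof}

\end{document}
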